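# A Half-Degrees-of-Freedom Law for Feature Selection in Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MSR3 relaxation for linear mixed-effects (LME) models was designed to approximate a penalized likelihood problem, yet in experiments it selects features more accurately than a direct solution of that problem. We show that such a gap can be a property of the estimators themselves, and we locate it for the $\ell_1$ penalty. Consider many groups of size $n$, independent Gaussian covariates, known noise variance, and $s$ active random effects. The unrelaxed problem is consistent for both estimation and selection at all parameter values if and only if $n\ge 2s+1$. For large $n$, the transition to failure occurs when the effective degrees of freedom of the random effects pass $n/2$, however the variances are distributed. The relaxation restores consistency below a sharp critical coupling, for which we obtain an asymptotic formula. The couplings covered by the original convergence theory of MSR3 lie above this critical value.

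## 1. Introduction

Feature selection in an LME model must decide which fixed effects and which random-effect variances are nonzero. The MSR3 method of Sholokhov et al. [13], an extension of sparse relaxed regularized regression [16], penalizes a copy of the parameters. The copy is tied to the original by a quadratic term of weight $\eta$. Aravkin, Burke, Sholokhov and Zheng [1] show that the relaxed solutions approach those of the unrelaxed problem as $\eta\uparrow\infty$. They also prove convergence of their algorithm when $\eta$ exceeds a weak convexity constant $\bar\eta$.

Their experiments instead use a small fixed $\eta$, and the relaxation then raises the selection accuracy of the $\ell_1$ penalty from $0.73$ to $0.88$ [1, Table 1]. The covariates in these experiments are independent Gaussians, a design for which the Lasso in linear regression always selects consistently as the sample size grows. This suggests a question. *Can the relaxation be right when the problem it approximates is wrong, even with ideal covariates and unlimited data? If so, when?*

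In regression, selection by the Lasso is governed by the irrepresentable condition [14, 15], which Lee, Sun and Taylor [9] extend to convex M-estimators. Huang, Sun, Xiong and Yao [7] discovered that variable splitting weakens this condition for least squares. These are the closest precedents for Section 3. For LME models, selection consistency is known for adaptive and nonconvex penalties [2, 5, 8], and there are moment-based selectors [4]. Ramesh, Murthy and Tyagi [12] analyze a thresholded moment estimator in essentially our Gaussian model. To our knowledge, the irrepresentable constant of the variance parameters has not been evaluated, and no selection theorem for MSR3 is available.

This constant, denoted $\iota$, involves the inverse of an information matrix with no closed form. We show that it is nonetheless governed by one scalar, the effective degrees of freedom $d$ of the random effects in a group. Uniformly over all models with $d\le(1-\epsilon)n$,
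$$
\iota=\frac{s}{s+n-2d+O_\epsilon(1)}.
$$
Thus $\iota$ crosses $1$, and the Lasso begins to fail, at $d=n/2+O(1)$. Beyond that point, with $m$ groups, $q$ candidate random effects and noise variance $\sigma^2$, the relaxation selects consistently when $\eta/m$ is below
$$
\eta_*\approx\frac{(n-d)^2\,(q+n-2d)}{2\sigma^4\,(2d-n)},
$$
and fails when $\eta/m$ is above it.

Section 2 describes the model. Section 3 reduces selection by any bounded stationary point to the constants $\iota$ and $\eta_*$. Section 4 contains the main results: we derive a maximum principle for the information matrix and use it to prove the criterion $n\ge 2s+1$ (Theorem 5) and the two formulas above (Theorem 7). Section 5 gives consequences for the Lasso and MSR3 and states what remains open. Two supporting lemmas are proved in the appendices.

## 2. Models and Notation

There are $m$ independent groups, each with $n$ observations:
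$$
Y_i=X_i\beta^*+Z_iu_i+\varepsilon_i,\qquad u_i\sim\mathcal N(0,\operatorname{Diag}\gamma^*),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I).
$$
As in [1], the error covariance is known, and $\sigma>0$. Each group has a covariate matrix with independent $\mathcal N(0,1)$ entries. The matrices $X_i\in\mathbb R^{n\times p}$ and $Z_i\in\mathbb R^{n\times q}$ consist of two fixed sets of its columns, which may overlap or coincide. The covariates, $u_i$ and $\varepsilon_i$ are independent. Let $S$ be the support of $\gamma^*$, let $T$ be its complement, and assume $1\le s:=|S|<q$.

Write $x=(\beta,\gamma)$ and $\Omega_i(\gamma)=\sigma^2I+Z_i\operatorname{Diag}(\gamma)Z_i^T$. The negative log-likelihood is
$$
\mathcal L(x)=\tfrac12\sum_{i=1}^m\left[(Y_i-X_i\beta)^T\Omega_i(\gamma)^{-1}(Y_i-X_i\beta)+\ln\det\Omega_i(\gamma)\right].
$$

Drop the group index, let $z_1,\dots,z_q$ be the columns of $Z$, and set
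$$
\Omega:=\Omega(\gamma^*),\qquad \tau_j:=\operatorname{tr}\Omega^{-j},\qquad \bar\tau_j:=\mathbb E\tau_j,\qquad H:=I-\sigma^2\Omega^{-1},\qquad d:=\mathbb E\operatorname{tr}H .
$$
The hat matrix $H$ maps $Y-X\beta^*$ to the best predictor of $Zu$. Hence $d$ is the mean effective degrees of freedom of the random effects in the sense of [6]. We have $0\preceq H\prec I$ and $\operatorname{tr}H<\min\{s,n\}$.

For random symmetric matrices define the inner product $\langle A,B\rangle:=\mathbb E\operatorname{tr}(\Omega^{-1}A\Omega^{-1}B)$. The Fisher information for $\gamma$ in one group is $F/2$, where
$$
F_{kl}:=\langle z_kz_k^T,z_lz_l^T\rangle=\mathbb E(z_k^T\Omega^{-1}z_l)^2 .
$$
The matrix $F$ is positive definite, because $\sum_kc_kz_kz_k^T=0$ almost surely only if $c=0$. Put
$$
b_k:=\langle z_kz_k^T,I\rangle\quad(k\in S),\qquad y:=F_{SS}^{-1}b,\qquad \iota:=\mathbf 1^Ty. \tag{1}
$$
The columns indexed by $T$ are independent of the columns indexed by $S$, and hence of $\Omega$. Therefore
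$$
F_{TS}=\mathbf 1b^T,\qquad F_{TT}=aI+\bar\tau_2\mathbf 1\mathbf 1^T,\qquad a:=\mathbb E[\tau_1^2+\tau_2].
$$
In particular $F_{TS}F_{SS}^{-1}\mathbf 1=\iota\mathbf 1$, so $\iota$ is the irrepresentable constant. The Schur complement of the information is
$$
J:=\tfrac12\left(F_{TT}-F_{TS}F_{SS}^{-1}F_{ST}\right)=\tfrac12\left(aI+\rho\mathbf 1\mathbf 1^T\right),\qquad \rho:=\bar\tau_2-b^Ty. \tag{2}
$$
Here $\rho\ge0$, since it is the squared norm of $I-\sum_{k\in S}y_kz_kz_k^T$. Finally, define
$$
\kappa:=\tfrac12\big(a+(q-s)\rho\big),\qquad
\eta_*:=\begin{cases}\kappa/(\iota-1),&\iota>1,\\ +\infty,&\iota\le1,\end{cases} \tag{3}
$$
so that $J\mathbf 1=\kappa\mathbf 1$. We write $\langle\cdot,\cdot\rangle_\gamma$, $F(\gamma)$, $\iota(\gamma)$ and $d(\gamma)$ when $\gamma^*$ and $S$ are replaced by $\gamma$ and its support.

## 3. Selection by the Relaxed Problem

With $w=(\tilde\beta,\tilde\gamma)$, the relaxed problem of [1] for the $\ell_1$ penalty is
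$$
\min_{x,w}\ \mathcal L(x)+\phi_\mu(\gamma)+\frac\eta2\|x-w\|^2+\lambda\|w\|_1\quad\text{s.t.}\quad\tilde\gamma\ge0. \tag{4}
$$
Here $\phi_\mu(\gamma)=-\mu\sum_j\ln(\gamma_j/\mu)$ for $\mu>0$, and $\phi_0$ is the indicator of $\mathbb R^q_+$. The selected features are the support of $w$. We allow $\eta=\infty$, meaning $x=w$. The *Lasso* is the case $\eta=\infty$, $\mu=0$.

For fixed $x$, the optimal $w$ is the soft threshold of $x$ at level $\lambda/\eta$. Accordingly, $(x,w)$ is *stationary* if there are $\xi\in\partial\|\cdot\|_1(w)$ and $v\in\mathbb R^q$ with
$$
x=w+\frac\lambda\eta\,\xi,\qquad \nabla\mathcal L(x)+\lambda\xi=(0,v),\qquad \gamma,v\ge0,\qquad v\odot\gamma=\mu\mathbf 1. \tag{5}
$$
We let $m\to\infty$ with the model fixed. The parameters $\lambda\ge0$ and $\eta\in(0,\infty]$ may depend on $m$ and on the data. Limits of random quantities are in probability unless stated otherwise.

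**Basic Assumptions**

- **(A)** The values $\mu\ge0$ and $\gamma_{\max}>\gamma^*$ are fixed, and $(x,w)$ is any stationary point with $\gamma\le\gamma_{\max}$.
- **(B)** $t:=\lambda/m+\lambda/\eta\to0$ and $\eta/m\to h\in[0,\infty]$.

The rows of (5) indexed by $S$ show that $t\to0$ is necessary for $x$ and $w$ both to converge to $x^*=(\beta^*,\gamma^*)$. The next lemma, proved in Appendix A, shows that it is sufficient.

**Lemma 1 (Linearization).** *Under* (B), *points as in* (A) *exist with probability tending to one. They satisfy $x-x^*=O_P(t+m^{-1/2})$ and*
$$
\mathcal I(x-x^*)+g+\frac\lambda m\xi-\frac1m(0,v)=o_P(t+m^{-1/2}). \tag{6}
$$
*Here $\mathcal I$ is block diagonal with blocks $A$ and $F/2$, the matrix $A$ is diagonal and positive definite, and $g:=\nabla\mathcal L(x^*)/m$ satisfies $\sqrt m\,g\Rightarrow\mathcal N(0,\mathcal I)$.*

**Theorem 2 (The Critical Coupling).** *Let* (A) *and* (B) *hold.*

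1. *Suppose $\iota<1$ or $h<\eta_*$, with $\mu=0$ in case $h=\infty$. If $\sqrt m\,t\to\infty$, then $\mathbb P(\operatorname{sign}w=\operatorname{sign}x^*)\to1$.*
2. *Suppose $h>\eta_*$. Then $\limsup\mathbb P(\tilde\gamma_T=0)\le\frac12$. If moreover $\sqrt m\,t\to\infty$, then with probability tending to one all $q$ random effects are selected.*

*Proof.* Put $\theta:=h/(1+h)\in[0,1]$, so that $\lambda/m=(\theta+o_P(1))t$ and $\lambda/\eta=(1-\theta+o_P(1))t$. The number
$$
D:=\theta(\iota-1)-(1-\theta)\kappa
$$
is negative in case 1 and positive in case 2.

By Lemma 1, $w\to x^*$, so the signs on the support of $x^*$ are correct with probability tending to one. In particular $\xi_S=\mathbf 1$ and $v_S=O_P(1)$, where the subscripts $S,T$ refer to variance coordinates. Subtracting $\mathbf 1y^T$ times the $S$ rows of (6) from the $T$ rows gives
$$
J\gamma_T+\bar g+\frac\lambda m(\xi_T-\iota\mathbf 1)-\frac{v_T}m=o_P(t+m^{-1/2}), \tag{7}
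$$
where $\bar g:=g_T-\mathbf 1y^Tg_S$ and $\sqrt m\,\bar g\Rightarrow\mathcal N(0,J)$.

If $\tilde\gamma_T=0$, then $\gamma_T\le(\lambda/\eta)\mathbf 1$. Averaging the rows of (7) and using $\xi_T\le\mathbf 1$ and $v\ge0$, we find
$$
(q-s)^{-1}\mathbf 1^T\bar g\ge tD-o_P(t+m^{-1/2}).
$$
When $D>0$ this forces $\sqrt m\,\mathbf 1^T\bar g\ge-o_P(1)$, which proves the bound $\frac12$.

Now let $\sqrt m\,t\to\infty$. Suppose a conclusion about $\tilde\gamma_T$ fails with probability bounded away from zero along a subsequence. Choose outcomes on which it fails, the $O_P$ bounds hold with fixed constants, and all the limits in probability hold as ordinary limits. Passing to a further subsequence,
$$
\gamma_T/t\to\zeta\ge0,\qquad \xi_T\to\bar\xi\le\mathbf 1,\qquad v_T/(mt)\to\pi\ge0 .
$$
By (5) and (7),
$$
J\zeta+\theta(\bar\xi-\iota\mathbf 1)=\pi,\qquad \zeta_j\pi_j=\lim\frac{\mu}{mt^2}=0. \tag{8}
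$$
If $\zeta_j>\zeta_k$, then $\pi_j=0$, and (5) gives $\bar\xi_j\ge\bar\xi_k$. Subtracting the two rows of (8) and using (2) gives $\frac a2(\zeta_j-\zeta_k)\le-\pi_k\le0$, which is impossible. Hence $\zeta=\zeta_0\mathbf 1$, and
$$
\kappa\zeta_0=\pi_j+\theta(\iota-\bar\xi_j)\qquad(j\in T).
$$

If $D>0$, then $\kappa\zeta_0\ge\theta(\iota-1)>(1-\theta)\kappa$. So eventually $\gamma_j>\lambda/\eta$, that is, $\tilde\gamma_j>0$, for every $j\in T$. This contradicts the choice of outcomes.

If $D<0$, we may assume $\tilde\gamma_j>0$ along the sequence for one $j\in T$. Then $\bar\xi_j=1$ and $\zeta_0\ge1-\theta$. Also $\pi_j=0$, by (8) if $\theta<1$ and because $\mu=0$ if $\theta=1$. Thus $\theta(\iota-1)=\kappa\zeta_0\ge(1-\theta)\kappa$, a contradiction.

It remains to exclude the null fixed effects. If $\beta^*_j=0\ne\tilde\beta_j$, then $\beta_j$ and $\xi_j$ have the same sign, and
$$
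\left|A_{jj}\beta_j+\tfrac\lambda m\xi_j\right|\ge A_{jj}\tfrac\lambda\eta+\tfrac\lambda m\ge\min\{A_{jj},1\}\,t .
$$
By (6) the left side is $o_P(t)$, so this event has probability tending to zero. ∎

## 4. The Constants $\iota$ and $\eta_*$

### 4.1. An underlying maximum principle

We use Gaussian integration by parts, a standard tool for resolvents [11]. Set
$$
f_k:=\Omega^{-1}z_k,\quad M_{kl}:=z_l^Tf_k,\quad N_{kl}:=f_l^Tf_k,\quad P_l:=\gamma^*_lM_{ll},\quad \psi:=1-\|\Omega^{-1}\|/\tau_1 .
$$
Then $P_l,\psi\in[0,1]$ and $\sum_lP_l=\operatorname{tr}H$.

**Lemma 3 (Integration by Parts).** *Let $\Delta_{kl}:=\gamma_l^*(\tau_1M_{kl}^2+2M_{kl}N_{kl}+M_{ll}N_{kk})$. For all $k,l\in\{1,\dots,q\}$,*
$$
F_{kl}=\mathbb E\left[N_{kk}+\delta_{kl}(\tau_1M_{kk}+N_{kk})-\Delta_{kl}\right], \tag{9}
$$
$$
\Delta_{kl}\ge N_{kk}\psi P_l\ge0, \tag{10}
$$
$$
\sum_{l\in S}\Delta_{kl}=\tau_1M_{kk}-(n-2\operatorname{tr}H)N_{kk}+2f_k^THf_k. \tag{11}
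$$

*Proof.* The Jacobian of $f_k$ with respect to $z_l$ is
$$
\mathcal D=(\delta_{kl}-\gamma^*_lM_{kl})\Omega^{-1}-\gamma^*_lf_lf_k^T .
$$
Since $\|\Omega^{-1}\|\le\sigma^{-2}$, the vector field $M_{kl}f_k$ and its derivatives grow polynomially. Hence
$$
F_{kl}=\mathbb E\,z_l^T(M_{kl}f_k)=\mathbb E\operatorname{div}_{z_l}(M_{kl}f_k)=\mathbb E\left[M_{kl}\operatorname{tr}\mathcal D+N_{kk}+z_l^T\mathcal Df_k\right],
$$
which expands to (9).

Completing the square and applying the Cauchy–Schwarz inequality gives
$$
\tau_1M_{kl}^2+2M_{kl}N_{kl}\ge-N_{kl}^2/\tau_1\ge-N_{kk}N_{ll}/\tau_1 .
$$
Since $N_{ll}\le\|\Omega^{-1}\|M_{ll}$, this proves (10).

Finally, $\sum_l\gamma_l^*z_lz_l^T=\Omega-\sigma^2I$ gives
$$
\sum_l\gamma^*_lM_{kl}^2=M_{kk}-\sigma^2N_{kk},\qquad \sum_l\gamma^*_lM_{kl}N_{kl}=f_k^THf_k .
$$
Together with $\sigma^2\tau_1=n-\operatorname{tr}H$, these yield (11). ∎

For $k,l\in S$ define
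$$
\omega_k:=\frac{N_{kk}}{b_k},\qquad r_{kl}:=1-\frac{F_{kl}}{b_k},\qquad e_k:=\frac1{b_k}\sum_{l\in S}F_{kl}-s .
$$
Since $b_k=\mathbb EN_{kk}$, each $\omega_k$ is a nonnegative weight with mean one.

**Lemma 4 (Maximum Principle).** *For distinct $k,l\in S$ we have $r_{kl}\ge\mathbb E[\omega_k\psi P_l]\ge0$. For every $k\in S$,*
$$
\big|e_k-n+2\,\mathbb E[\omega_k\operatorname{tr}H]\big|\le1, \tag{12}
$$
$$
\sum_{l\in S\setminus\{k\}}r_{kl}(y_k-y_l)+e_ky_k=1-\iota. \tag{13}
$$
*If $y_k$ is a largest entry of $y$ and $y_j$ is a smallest, then $y_k>0$ and*
$$
e_ky_k\le1-\iota\le e_jy_j. \tag{14}
$$

*Proof.* The bound on $r_{kl}$ follows from (9) and (10). Summing (9) over $l\in S$ and using (11) gives
$$
b_ke_k=\mathbb E\left[(n+1-2\operatorname{tr}H)N_{kk}-2f_k^THf_k\right].
$$
Since $0\le f_k^THf_k\le N_{kk}$, this proves (12).

Row $k$ of $F_{SS}y=b$ reads $\sum_{l\in S}(F_{kl}/b_k-1)y_l=1-\iota$. Its coefficients sum to $e_k$, which gives (13), and (14) follows from $r_{kl}\ge0$. Lastly, $b>0$ and $b^Ty=b^TF_{SS}^{-1}b>0$, so $y$ has a positive entry. ∎

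### 4.2. Groups of a fixed size

**Theorem 5 (The Criterion $n\ge 2s+1$).** *Let the positive variances $\gamma^*_S$ be arbitrary.*

1. *If $n\ge2s+1$, then $\iota<s/(n-s-1)\le1$ for every $\sigma>0$.*
2. *For all $n$ and $s$,*
$$
\lim_{\sigma\downarrow0}\iota=\begin{cases}\dfrac{s}{|n-s|-1},&|n-s|\ge2,\\[2mm] +\infty,&|n-s|\le1.\end{cases}
$$
*In particular, if $n\le2s$, then $\iota>1$ for all sufficiently small $\sigma$.*

*Proof.* Let $n\ge 2s+1$. Since $\operatorname{tr}H<s$, (12) gives $e_k>n-1-2s\ge0$. The largest entry $y_k$ is positive and at least $\iota/s$. So (14) gives $1-\iota>(n-1-2s)\iota/s$, which is part 1.

For part 2, restrict $Z$, $M$, $N$ and $F$ to $S$, and let $\Gamma=\operatorname{Diag}\gamma^*_S$. Factor $Z=WU^T$ as follows. If $s\le n$, take $W=Z$ and $U=I$. If $s>n$, take the polar decomposition, with $W=(ZZ^T)^{1/2}$. In both cases $U^TU=I$, and $U$ is independent of $V:=(W^TW)^{-1}$.

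The matrix $V$ is inverse Wishart of order $\min\{n,s\}$ with $\max\{n,s\}$ degrees of freedom. Its law is orthogonally invariant, and its diagonal entries have law $1/\chi^2_{|n-s|+1}$ [10]. With $G:=U^T\Gamma U$ and $K:=(G+\sigma^2V)^{-1}$, we have $\Omega^{-1}W=WVK$. Hence
$$
M=UKU^T,\qquad N=UKVKU^T,\qquad \|K\|\le\|G^{-1}\|\le\|\Gamma^{-1}\|.
$$

By bounded convergence, $F\to F_0:=\mathbb E[M_0\circ M_0]$, where $M_0=UG^{-1}U^T$ and $\circ$ is the entrywise product. The limit is positive definite, because $c^TF_0c=0$ implies $Z\operatorname{Diag}(c)Z^T=0$ almost surely. Moreover,
$$
(F_0\mathbf 1)_k=\mathbb E(M_0^2)_{kk}=\mathbb E(UG^{-2}U^T)_{kk}.
$$

If $|n-s|\ge2$, then $\mathbb EV=I/(|n-s|-1)$. Dominated convergence and independence give $b\to F_0\mathbf 1/(|n-s|-1)$. Thus $y\to\mathbf 1/(|n-s|-1)$.

If $s\in\{n-1,n\}$, then $F_0=\Gamma^{-2}$, so $F^{-1}\mathbf 1$ has a positive limit. Fatou's lemma gives $b_k\to\infty$, and so $\iota=b^TF^{-1}\mathbf 1\to\infty$.

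If $s=n+1$, then $\mathbb P(\|V\|>r)\le C/r$, where $C$ denotes constants independent of $\sigma$ and $r$. Let $\mathcal E:=\{\sigma^2\|V\|\le1\}$. By invariance, $\mathbb E[V1_{\mathcal E}]=c_\sigma I$ with $c_\sigma\uparrow\infty$. On $\mathcal E$ we use
$$
\|KVK-G^{-1}VG^{-1}\|\le C\sigma^2\|V\|^2,
$$
and off $\mathcal E$ we use $KVK\preceq\sigma^{-2}K$. By the tail bound, both contribute $O(1)$ in expectation. Hence $b=c_\sigma F_0\mathbf 1+O(1)$, so $y/c_\sigma\to\mathbf 1$ and $\iota\to\infty$. ∎

### 4.3. The half-degrees-of-freedom law

Fix $\epsilon\in(0,\frac12)$. In this subsection and in Appendix B, the constants $C$, $n_\epsilon$ and those implied by $O(\cdot)$ depend only on $\epsilon$. In particular, they do not depend on $s$, $q$, $\sigma$ or $\gamma^*$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The following estimate is proved in Appendix B.

**Lemma 6 (Uniform Concentration).** *Let $\sigma=1$, $n\ge n_\epsilon$ and $d\le(1-\epsilon)n$. Then $\|\tau_j-\bar\tau_j\|_2\le C\sqrt n$ for $j=1,2$, and $\|\omega_k-1\|_2\le C/\sqrt n$ for every $k\in S$.*

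**Theorem 7 (The Half-Degrees-of-Freedom Law).** *Let $n\ge n_\epsilon$ and $d\le(1-\epsilon)n$. Then $\iota>0$, and*
$$
\frac s\iota=s+n-2d+O(1),\qquad
\kappa=\frac{(n-d)^2}{2\sigma^4}\left(1+\frac{(q-s)\iota}{s}\right)\left(1+O\!\left(\frac1n\right)\right). \tag{15}
$$
*Consequently, there is a $C$ such that $\iota<1$ if $d\le n/2-C$, and $\iota>1$ if $d\ge n/2+C$. In the latter case,*
$$
\eta_*=\frac{(n-d)^2\,(q+n-2d)}{2\sigma^4\,(2d-n)}\left(1+O\!\left(\frac1{2d-n}\right)\right). \tag{16}
$$

*Proof.* Replacing $(\gamma^*,\sigma^2)$ by $(\gamma^*/\sigma^2,1)$ leaves $y$ and $d$ unchanged and multiplies $\kappa$ by $\sigma^4$. So assume $\sigma=1$. Then $\operatorname{tr}H=n-\tau_1$ and $0\le\tau_2\le\tau_1\le n$.

Put $\bar e:=n-2d$. Lemma 6 gives $|\operatorname{Cov}(\omega_k,\tau_1)|\le C$, so by (12),
$$
e_k=\bar e+O(1)\qquad(k\in S). \tag{17}
$$

We first show that $y$ is nearly constant. Let $y_k$ be a largest entry and $y_j$ a smallest. Subtracting the corresponding equations (13) gives
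$$
\sum_{l\ne k}r_{kl}(y_k-y_l)+\sum_{l\ne j}r_{jl}(y_l-y_j)+e_ky_k-e_jy_j=0 .
$$
Let $\omega:=\min\{\omega_k,\omega_j\}$. By Lemma 4, each coefficient $r_{kl}$ or $r_{jl}$ appearing here is at least $\mathbb E[\omega\psi P_l]$. The two sums therefore total at least
$$
\sum_{l\in S}\mathbb E[\omega\psi P_l]\,(y_k-y_j)=\mathbb E[\omega\psi\operatorname{tr}H]\,(y_k-y_j).
$$
Lemma 6 gives $\mathbb E|\omega-1|\le C/\sqrt n$. Since $\bar\tau_1\ge\epsilon n$, Chebyshev's inequality gives
$$
\mathbb E(1-\psi)\le\mathbb E\min\{1,1/\tau_1\}\le C/n .
$$
Hence $\mathbb E[\omega\psi\operatorname{tr}H]\ge d-C\sqrt n$, and (17) yields
$$
(d+\bar e-C\sqrt n)(y_k-y_j)\le C\max_l|y_l| .
$$
Now $d+\bar e=n-d\ge\epsilon n$, so $y_k-y_j\le(C/n)\max_l|y_l|$ for large $n$. Since $y_k>0$, all entries are positive, and
$$
y_l=\frac\iota s\left(1+O(1/n)\right)\qquad(l\in S). \tag{18}
$$
Insert (17) and (18) into (14) and use $|\bar e|\le n$. This gives
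$$
1-\iota=\frac\iota s\big(\bar e+O(1)\big), \tag{19}
$$
which is the first formula in (15).

To evaluate $\kappa$, apply Lemma 3 with $k\in T$ and $l\in S$. Then $F_{kl}=b_l$ and $\mathbb EN_{kk}=\bar\tau_2$, so $\bar\tau_2-b_l=\mathbb E\Delta_{kl}\ge0$. Integrating out $z_k$ in (11) and using Lemma 6,
$$
\sum_{l\in S}(\bar\tau_2-b_l)=\mathbb E\left[\tau_1^2-(2\tau_1-n)\tau_2+2\operatorname{tr}(H\Omega^{-2})\right]=\bar\tau_1^2-\bar e\,\bar\tau_2+O(n).
$$
This sum has nonnegative terms and is $O(n^2)$. Hence (18) and (19) give
$$
\rho=\bar\tau_2(1-\iota)+\sum_{l\in S}(\bar\tau_2-b_l)y_l=\frac\iota s\left(\bar\tau_1^2+O(n)\right).
$$
Also $a=\bar\tau_1^2+O(n)$ and $\bar\tau_1=n-d\ge\epsilon n$. The second formula in (15) now follows from (3).

The assertions on the sign of $\iota-1$ follow from (19). When $\iota>1$,
$$
\eta_*=\frac{(n-d)^2}{2}\cdot\frac{q-s+s/\iota}{s-s/\iota}\,\big(1+O(1/n)\big).
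$$
The middle numerator is $q+n-2d+O(1)$, where $q+n-2d\ge n-d\ge\epsilon n$. The denominator is $2d-n+O(1)$. This proves (16). ∎

## 5. Consequences for the Lasso and MSR3

The convergence theory of [1] assumes that $\eta$ exceeds a constant $\bar\eta$. In our model,
$$
\bar\eta=\frac{m}{2\sigma^4}\max_{i\le m}\|Z_i\|^4 .
$$

**Corollary 8 (Separation of the Relaxed and Unrelaxed Problems).** *Let* (A) *hold. Suppose either that $n\le2s$ and $\sigma$ is sufficiently small, or that $n\ge n_\epsilon$ and $n/2+C\le d\le(1-\epsilon)n$.*

1. *For the Lasso, and for every choice $\eta>\bar\eta$, no choice of $\lambda$ makes $x$ and $w$ consistent and also selects the random effects consistently.*
2. *If $\eta/m\to h<\eta_*$ and $m^{-1/2}\ll t\ll1$, then estimation and selection are both consistent. This includes any fixed finite $\eta$ with $\lambda=m^{-1/4}$.*

*Proof.* Theorems 5 and 7 give $\iota>1$, so $0<\eta_*<\infty$. Gaussian designs are unbounded, so $\bar\eta/m\to\infty$ almost surely. Consistency of $x$ and $w$ forces $t\to0$. Both parts now follow from Theorem 2. ∎

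When $\iota>2$, the failure would persist if the maximum in $\bar\eta$ were replaced by an average, since then
$$
\eta_*<\kappa\le\tfrac12\|F\|\le\frac{\mathbb E\|Z\|^4}{2\sigma^4}.
$$

One might give up consistent estimation and take $\lambda$ of order $m$. The same obstruction then applies to the fitted model.

**Theorem 9 (Large Penalties).** *Consider the Lasso with deterministic $\lambda$ satisfying $\lambda/m\to\ell\in(0,\infty)$. Almost surely, every limit point $(\bar\beta,\bar\gamma)$ of stationary points for which $\bar\gamma$ has both zero and nonzero entries satisfies $\iota(\bar\gamma)\le1$. If also $n\ge n_\epsilon$ and $\bar\gamma$ has at most $(1-\epsilon)n$ nonzero entries, then $d(\bar\gamma)\le n/2+C$.*

*Proof.* Let $\bar S$ be the support of $\bar\gamma$, and form $y$, $a$ and $\rho$ at $\bar\gamma$. Let $\partial_j$ denote the derivative of $\mathbb E\mathcal L/m$ in $\gamma_j$ at $(\bar\beta,\bar\gamma)$. By (5) and the uniform law of large numbers in Appendix A, $\partial_j\ge-\ell$, with equality on $\bar S$.

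Fix $j\notin\bar S$ and put $E:=z_jz_j^T-\sum_{k\in\bar S}y_kz_kz_k^T$. For any covariate column $z$,
$$
\langle E,zz^T\rangle_{\bar\gamma}=\begin{cases}0,& z=z_k,\ k\in\bar S,\\ a+\rho,& z=z_j,\\ \rho,&\text{otherwise.}\end{cases}
$$
In formula (20) of Appendix A, every column other than the $z_k$ with $k\in\bar S$ has a nonpositive coefficient. Therefore
$$
\ell(\iota(\bar\gamma)-1)\le\partial_j-\sum_{k\in\bar S}y_k\partial_k\le0 .
$$
The last assertion follows from Theorem 7, since $d(\bar\gamma)<|\bar S|$. ∎

**The experiment in [1].** That experiment has $s=10$ and group sizes between $3$ and $18$. All of these sizes are below $2s+1=21$, and for each of them the small-noise limit of $\iota$ is at least $10/7$. This is consistent with the reported gain. It does not prove the cause of that gain, because the experiment has only nine groups of unequal size.

**Scope.** The effect is tied to the known error covariance assumed in [1], as is usual in meta-analysis. By (1), $y$ is the coefficient vector in the regression of $I$ on the matrices $z_kz_k^T$, $k\in S$. If $\sigma^2$ were an unpenalized parameter, $I$ would be among the regressors and these coefficients would vanish.

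Two cases remain open. Theorem 2 does not treat the boundary $h=\eta_*$ with $\iota\ge1$. We also expect $\iota>1$ throughout the range $d>(1-\epsilon)n$ for small $\epsilon$ and large $n$. As $d/n\to1$, however, we have proved this only in the small-noise regime of Theorem 5.

## Appendix A. Existence and Consistency of Stationary Points (Lemma 1)

Since $\|\Omega_i(\gamma)^{-1}\|\le\sigma^{-2}$, each summand of $\mathcal L$ and its first two derivatives are dominated, on bounded subsets of $\mathbb R^p\times\mathbb R^q_+$, by a polynomial in Gaussian variables. By the uniform law of large numbers, $\mathcal L/m$ and its first two derivatives converge almost surely, uniformly on such sets, to $\bar{\mathcal L}:=\mathbb E\mathcal L/m$ and its derivatives.

Let $X^1,\dots,X^p$ be the columns of $X$. Changing the sign of one covariate column preserves the law of the design, the matrix $\Omega(\gamma)$, and each $z_jz_j^T$. Cross terms between distinct columns of $X$ therefore have mean zero. It follows that $A(\gamma):=\mathbb EX^T\Omega(\gamma)^{-1}X$ is diagonal and positive definite, that $\nabla_\beta\bar{\mathcal L}=A(\gamma)(\beta-\beta^*)$, and that
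$$
\partial_{\gamma_j}\bar{\mathcal L}=\frac12\Big\langle z_jz_j^T,\ \sum_{l=1}^q(\gamma_l-\gamma_l^*)z_lz_l^T-\sum_{c=1}^p(\beta_c-\beta_c^*)^2X^c(X^c)^T\Big\rangle_\gamma. \tag{20}
$$
Thus $\nabla\bar{\mathcal L}(x^*)=0$ and $\nabla^2\bar{\mathcal L}(x^*)=\mathcal I\succ0$, with $A=A(\gamma^*)$. The limit law of $g$ follows from the central limit theorem and the information identity.

**Existence.** Minimizing (4) over $w$ leaves $\mathcal L+\phi_\mu$ plus a continuous term between $0$ and $\lambda\|x\|_1$. Take a small closed ball about $x^*$ in $\mathbb R^p\times\mathbb R^q_+$ on which $\gamma\le\gamma_{\max}$. The minimum of $\bar{\mathcal L}$ on its bounding sphere exceeds $\bar{\mathcal L}(x')$ for some $x'$ in the ball with $\gamma'>0$.

After division by $m$, the terms other than $\mathcal L$ are at least $-o(1)$ on the ball and tend to zero at $x'$. So with probability tending to one, a minimizer over the ball lies off the sphere and satisfies (5).

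**Consistency.** Let $(x,w)$ satisfy (A). The $\beta$ rows of (5) are
$$
\Big(\frac1m\sum_iX_i^T\Omega_i(\gamma)^{-1}X_i\Big)(\beta-\beta^*)=-\frac1m\nabla_\beta\mathcal L(\beta^*,\gamma)-\frac\lambda m\xi_\beta .
$$
Uniformly in $0\le\gamma\le\gamma_{\max}$, the matrix converges to $A(\gamma)$ and the right side converges to zero. Hence $\beta\to\beta^*$.

Now multiply the $\gamma$ rows by $(\gamma-\gamma^*)/m$. Since $v^T(\gamma-\gamma^*)\le q\mu$, formula (20) gives
$$
\tfrac12(\gamma-\gamma^*)^TF(\gamma)(\gamma-\gamma^*)\le o_P(1).
$$
The matrix $F(\gamma)$ is continuous and positive definite on the compact box, so $\gamma\to\gamma^*$.

**Expansion.** We now have $\nabla\mathcal L(x)/m=g+(\mathcal I+o_P(1))(x-x^*)$. Multiplying the gradient equation in (5) by $(x-x^*)/m$ shows that, for some $c>0$ and with probability tending to one,
$$
c\|x-x^*\|^2\le\left(\|g\|+t\sqrt{p+q}\right)\|x-x^*\|+q\mu/m .
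$$
Hence $x-x^*=O_P(t+m^{-1/2})$, and (6) follows. ∎

## Appendix B. Concentration Estimates (Lemma 6)

Let $\sigma=1$. For $l\in S$ and $j=1,2$, put
$$
B_l:=(\Omega-\gamma^*_lz_lz_l^T)^{-1}\preceq I,\qquad Q_{j,l}:=z_l^TB_l^jz_l .
$$
The Sherman–Morrison formula gives
$$
P_l=\frac{\gamma_l^*Q_{1,l}}{1+\gamma_l^*Q_{1,l}},\qquad
N_{ll}=\frac{Q_{2,l}}{(1+\gamma^*_lQ_{1,l})^2},\qquad
\operatorname{tr}B_l-\tau_1=\frac{\gamma_l^*Q_{2,l}}{1+\gamma_l^*Q_{1,l}}\le P_l. \tag{21}
$$
Since $\operatorname{tr}B_l^2-\tau_2=\operatorname{tr}[(B_l+\Omega^{-1})(B_l-\Omega^{-1})]$, we have
$$
0\le\operatorname{tr}B_l^j-\tau_j\le jP_l\qquad(j=1,2). \tag{22}
$$

**Traces and quadratic forms.** We use the self-bounding inequality [3, Theorem 6.12]. Let $\Xi\ge0$ be a function of independent variables, and let $\Xi_l$ not depend on the $l$th variable. If $0\le\Xi-\Xi_l\le1$ and $\sum_l(\Xi-\Xi_l)\le\Xi$, then
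$$
\ln\mathbb E\exp\big(r(\Xi-\mathbb E\Xi)\big)\le(\exp(r)-r-1)\,\mathbb E\Xi\qquad\text{for all }r\in\mathbb R .
$$
Take $\Xi=n+(n-\tau_j)/j\in[n,2n]$, and define $\Xi_l$ by replacing $\tau_j$ with $\operatorname{tr}B_l^j$. The hypotheses follow from (22) and $\sum_lP_l\le n$. Choosing $r=\pm n^{-1/2}$ gives $\|\tau_j-\bar\tau_j\|_{12}\le C\sqrt n$, which proves the first claim.

Given $B_l$, the variable $Q_{j,l}-\operatorname{tr}B_l^j$ is a sum of $n$ independent centered $\chi^2_1$ variables with weights in $[0,1]$. Its $L^{12}$ norm is therefore $O(\sqrt n)$. Together with (22), this gives
$$
\|Q_{j,l}-\bar\tau_j\|_{12}\le C\sqrt n. \tag{23}
$$
We also record that $\bar\tau_1=n-d\ge\epsilon n$ and $\bar\tau_2\ge\bar\tau_1^2/n\ge\epsilon^2n$.

**A negative moment.** We claim that
$$
\|1/Q_{1,k}\|_{12}\le C/n\qquad(k\in S). \tag{24}
$$
By (23), for large $n$ we have $Q_{1,l}\ge\epsilon n/2$ with probability at least $1-\epsilon/4$. With $c_l:=\gamma_l^*\epsilon n/2$, (21) gives
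$$
\mathbb EP_l\ge(1-\epsilon/4)\frac{c_l}{1+c_l}.
$$
Let $L:=\{l\in S:c_l\ge4/\epsilon\}$. Then $\mathbb EP_l\ge1-\epsilon/2$ on $L$, and $c_l\le C\,\mathbb EP_l$ off $L$. Since $\sum_l\mathbb EP_l=d\le(1-\epsilon)n$, we obtain
$$
|L|\le(1-\epsilon/2)n,\qquad \sum_{l\notin L}\gamma_l^*\le C .
$$

Let $z'$ be the projection of $z_k$ onto the orthogonal complement of $\{z_l:l\in L\setminus\{k\}\}$. Then $\|z'\|^2$ is chi-squared with at least $\epsilon n/2$ degrees of freedom. For $l\notin L\cup\{k\}$, the variables $\nu_l:=z_l^Tz'/\|z'\|$ are standard normal and independent of $z'$. By the Cauchy–Schwarz inequality,
$$
Q_{1,k}\ge\frac{(z_k^Tz')^2}{z'^TB_k^{-1}z'}=\frac{\|z'\|^2}{1+\sum_{l\notin L\cup\{k\}}\gamma_l^*\nu_l^2}.
$$
The last denominator has $L^{12}$ norm at most $C$ by Minkowski's inequality. For large $n$, the reciprocal of the numerator has $L^{12}$ norm at most $C/n$. The two are independent, and (24) follows.

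**The weights.** Put $R_k:=(1+\gamma_k^*\bar\tau_1)/(1+\gamma^*_kQ_{1,k})$. Then $|R_k-1|\le|Q_{1,k}-\bar\tau_1|/Q_{1,k}$, so (23) and (24) give $\|R_k-1\|_6\le C/\sqrt n$. By (21),
$$
\frac{(1+\gamma_k^*\bar\tau_1)^2}{\bar\tau_2}\,N_{kk}=\frac{Q_{2,k}}{\bar\tau_2}\cdot R_k\cdot R_k .
$$
Each factor on the right is within $C/\sqrt n$ of $1$ in $L^6$. By Hölder's inequality, their product is within $C/\sqrt n$ of $1$ in $L^2$. Dividing the product by its mean gives $\omega_k$, and hence $\|\omega_k-1\|_2\le C/\sqrt n$. ∎
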